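# Minimal affine formulations of intra-hour flexibility in power-based unit commitment

Claude

*Autonomous unpublished manuscript*

**Abstract** Power-based unit commitment (UC) joins hourly power set points by straight lines. This makes its energy schedules deliverable, but excludes the energy that units could exchange by leaving those lines. This paper determines how many extra variables are needed to recover a fraction $\rho\in(0,1)$ of that energy at all set points, when demand is linear within each hour and trajectories are affine functions of the variables. Consider $G\ge2$ units on one bus over $T$ hours, each with positive hourly ramp-up and ramp-down limits whose sum is at most its operating range. The minimum is exactly $T(G-1)(k-1)$, where $k$ is the least integer with $\cos^2(\pi/2k)\ge\rho$. The lower bound allows arbitrary constraints and arbitrary continuous basis functions, which may couple units and hours. When $\rho=\cos^2(\pi/2k)$, every minimal formulation has piecewise-linear trajectories with breakpoints at $\sin^2(j\pi/2k)$. The lower bound and the uniqueness follow from a rigidity theorem for approximation under slope constraints. The optimal formulation keeps its guarantee under linear transmission limits, and it preserves the known convex hull of a unit without ramping.

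**Keywords** Unit commitment (UC) · Power-based scheduling · Continuous-time dispatch · Formulation size · Ramping · $n$-widths

## 1 Introduction

A schedule of hourly energies can satisfy the ramping constraints of a conventional UC model and still be impossible to deliver [5]. Power-based models avoid this by scheduling the power at the end of each hour and interpolating linearly. Morales-España, Gentile and Ramos [8] gave the convex hull of the basic operating constraints of such a model. Later work on the tightness and size of UC formulations is reviewed in [3].

The straight line is safe, but it is also a restriction. Take a unit that operates between 100 and 300 MW and ramps at 100 MW/h. If it is at 200 MW at both ends of an hour, the model assigns it 200 MWh. Yet it could rise for 30 minutes and then return, displacing 25 MWh from a more expensive unit. One more set point at the half hour recovers all of this energy. If the unit must instead end the hour at 280 MW, it should rise until minute 54. It then gains 9 MWh, of which the half-hour model recovers only 5.

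Since the set points are decisions, one family of shapes must serve all these cases. This raises two questions. How many variables does it take to recover a given fraction of the excluded energy? And is a piecewise-linear shape the best use of them?

Several other shapes have been proposed. Parvania and Scaglione [9] use cubic splines and impose the operating limits on Bernstein coefficients. Zhang and Wang [11] refine the time segments iteratively. For general continuous-time programs, Bampou and Kuhn [2] and Ahmadi and El Khadir [1] optimize over polynomial trajectories and prove convergence as the degree grows. Error bounds for particular time discretizations are given in [4, 10]. These works analyze a chosen basis. To our knowledge, no lower bound valid for every basis has been given for ramp-constrained dispatch.

This paper answers both questions for formulations whose trajectories are affine in their variables, with demand linear within each hour. For every one-bus fleet satisfying the ramping condition (8) below, the least number of extra variables that recovers a fraction $\rho\in(0,1)$ is

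$$T(G-1)\left(\left\lceil\frac{\pi}{2\arccos\sqrt\rho}\right\rceil-1\right).\tag{1}$$

At each value $\rho=\cos^2(\pi/2k)$, only one space of trajectories attains this number, and it is piecewise linear (Theorem 2). For the same fleets, no sub-hourly grid can be matched by different trajectories with the same number of variables (Theorem 3). Choosing a common basis after seeing the instance does not improve the worst case over fleets either (Theorem 4).

The main tool, Theorem 1, belongs to the theory of $n$-widths. The closest result is that of Micchelli and Pinkus [7], who find exact $L^1$ widths and optimal spline subspaces for unconstrained approximation. Widths with constraints on the approximant go back to Konovalov [6]. We borrow from this theory the use of a step function orthogonal to the approximating space. The additional ingredient is that ramp limits force the approximation error to be unimodal. This gives a local maximum principle, and from it the exact constant and uniqueness. The matching construction is the easier half. It uses a chord argument of the kind that shows the convexity of optimal holding costs in fluid networks [4].

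Section 2 lists the notation, and Sect. 3 defines the models. Section 4 contains the proofs. Section 5 compares the optimum with common bases, and Sect. 6 concludes.

## 2 Nomenclature

The unit data and hourly variables follow [8]. Integrals without limits are over $[0,1]$.

### 2.1 Indexes

- $g$: units, from 1 to $G$.
- $t$: hours, from 1 to $T$. The index 0 refers to the initial state.
- $l$: transmission lines.
- $x\in[0,1]$: time elapsed within an hour.

### 2.2 Parameters

- $\underline P_g,\overline P_g$: minimum and maximum output. The operating range is $P_g=\overline P_g-\underline P_g$.
- $SU_g,SD_g\in[\underline P_g,\overline P_g]$: startup and shutdown capabilities.
- $RU_g,RD_g$: ramp-up and ramp-down limits over one hour. Their sum is $R_g=RU_g+RD_g$.
- $\Gamma_{lg},\overline F_l$: shift factors and line limits.

### 2.3 Variables

- $u_{gt},v_{gt},w_{gt}$: binary commitment, startup and shutdown variables.
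- $p_{gt}$: set point, that is, output above the minimum at the end of hour $t$.
- $\widehat p_{gt}$: total output at the end of hour $t$, including startup and shutdown trajectories.
- $\phi_{lt}$: flow on line $l$ at the end of hour $t$.
- $e_{gt}$: energy produced in hour $t$.
- $d_{gt}(x)$: deviation of the output from the straight line during hour $t$.

## 3 Modeling the operation within the hour

### 3.1 Continuous-time constraints

An *hourly schedule* is a feasible solution of the network-constrained model in [8, Appendix], starting from a balanced initial state within the limits below. Demand and wind injections are linear within each hour. Reserve constraints, if present, remain constraints on the hourly variables.

A *deviation* is an array $d=(d_{gt})$ of Lipschitz functions on $[0,1]$ that vanish at 0 and 1. It changes the output above the minimum to

$$f_{gt}(x)=(1-x)p_{g,t-1}+xp_{gt}+d_{gt}(x).$$

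The deviation is *feasible* if, for all indexes and all $x$,

$$0\le f_{gt}(x)\le P_gu_{gt}+x(SU_g-\underline P_g)v_{g,t+1}+(1-x)(SD_g-\underline P_g)w_{gt},\tag{2}$$

$$-RD_g\le f_{gt}'(x)\le RU_g\quad\text{(almost everywhere)},\tag{3}$$

$$\sum_g d_{gt}(x)=0,\tag{4}$$

$$\Big|(1-x)\phi_{l,t-1}+x\phi_{lt}+\sum_g\Gamma_{lg}d_{gt}(x)\Big|\le\overline F_l.\tag{5}$$

These are the generation limits, ramp limits, power balance and transmission limits. The hourly constraints imply that $d=0$ is feasible, and this is the choice made in [8]. In general,

$$e_{gt}=\frac{\widehat p_{g,t-1}+\widehat p_{gt}}2+\int d_{gt}.\tag{6}$$

For a given hourly schedule, the deliverable changes of energy form the set

$$\Delta=\Big\{\int d:\ d\text{ feasible}\Big\}\subset\mathbb R^{GT}.$$

It is convex and contains 0.

### 3.2 Grid formulations

A *grid* $X$ with $k$ sub-periods consists of nodes $0=x_0<\dots<x_k=1$. Write $I_j=[x_{j-1},x_j]$. Let $V_X$ be the space of continuous functions that are affine on each $I_j$ and vanish at 0 and 1. It has dimension $k-1$. For a function $y$, let $L_Xy$ be the member of $V_X$ that agrees with $y$ at $x_1,\dots,x_{k-1}$.

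The *grid formulation* requires $d_{gt}\in V_X$. Its extra variables are $q_{gtj}=f_{gt}(x_j)$ for $0<j<k$. It imposes (2), (4) and (5) at the nodes and (3) on each sub-period, and it uses

$$\int d_{gt}=\sum_{j=1}^{k-1}\frac{x_{j+1}-x_{j-1}}2\,d_{gt}(x_j)$$

in (6). This is a mixed-integer linear program with no new binary variables. After one unit is eliminated by (4), it has $T(G-1)(k-1)$ extra variables. For a given hourly schedule, the changes of energy that it offers form a polytope $\Delta_X\subseteq\Delta$.

The Chebyshev grid $X_k$ and the number $\rho_k$ are defined by

$$x_j=\sin^2\frac{j\pi}{2k}\quad(0\le j\le k),\qquad \rho_k=\cos^2\frac{\pi}{2k}.\tag{7}$$

### 3.3 Affine formulations

For the lower bounds, fix $T\ge1$ and a fleet on one bus, without wind or reserves, such that

$$G\ge2,\qquad RU_g>0,\quad RD_g>0,\quad RU_g+RD_g\le P_g\quad\forall g.\tag{8}$$

Keep all units up throughout the horizon. The hourly schedules are then the points of

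$$\mathcal P=\{p\in\mathbb R^{G(T+1)}:\ 0\le p_{gt}\le P_g,\ -RD_g\le p_{gt}-p_{g,t-1}\le RU_g\}.$$

Each $p\in\mathcal P$ is feasible for the initial state $(p_{g0})$ and the demand $\sum_g(\underline P_g+p_{gt})$. We write $\Delta(p)$ and $\Delta_X(p)$ to show the dependence on $p$.

**Definition 1** An *affine formulation with $N$ extra variables* consists of

- an affine map $(p,\xi)\mapsto d(p,\xi)$ from $\mathbb R^{G(T+1)}\times\mathbb R^N$ to arrays of continuous functions on $[0,1]$, and
- a set $\Omega\subseteq\mathcal P\times\mathbb R^N$ such that $d(p,\xi)$ is a feasible deviation for $p$ whenever $(p,\xi)\in\Omega$.

It *offers* $\delta$ at $p$ if $\delta=\int d(p,\xi)$ for some $(p,\xi)\in\Omega$. It *recovers the fraction* $\rho$ if it offers every point of $\rho\Delta(p)$ at every $p\in\mathcal P$.

Thus one formulation serves all initial states and demands of the fleet. The set $\Omega$ is arbitrary, so nonlinear and integrality constraints are allowed. The basis functions may depend on the fleet, and a variable may affect many units and hours. With linear production costs, recovering $\rho$ secures that fraction of every saving obtainable by leaving the straight lines.

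**Definition 2** An affine formulation *has the trajectories of the grid* $X$ if, for every $p$, the map $\xi\mapsto d(p,\xi)$ is a bijection from $\mathbb R^N$ onto

$$W_X=\Big\{d:\ d_{gt}\in V_X\ \ \forall g,t,\quad \sum_gd_{gt}=0\ \ \forall t\Big\}.$$

In that case its extra variables are those of the grid formulation, up to an invertible affine change.

## 4 Minimality proof

We begin with the fraction recovered by the Chebyshev grid. We then prove the rigidity theorem and transfer it from single functions to whole formulations.

### 4.1 The construction

For $0<s<1$, define the tent with peak at $s$ by

$$\tau_s(x)=\min\Big\{\frac xs,\frac{1-x}{1-s}\Big\}.$$

Also put $\tau_0(x)=1-x$ and $\tau_1(x)=x$. Every tent has integral $1/2$. The share of it lost by interpolation is $\lambda_X(s)=2\int(\tau_s-L_X\tau_s)$.

The graph of $\tau_s-L_X\tau_s$ is a triangle over the sub-period containing $s$. Its area gives

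$$\lambda_X(s)=\frac{(s-x_{j-1})(x_j-s)}{s(1-s)}\quad\text{for }s\in I_j\cap(0,1),\tag{9}$$

together with $\lambda_X(0)=x_1$ and $\lambda_X(1)=1-x_{k-1}$. In particular, $\lambda_X$ is continuous on $[0,1]$.

**Definition 3** Points $s_1,\dots,s_k$ are *test points* for a grid with $k\ge2$ if $x_{j-1}<s_j<x_j$ for each $j$, except that $s_1=0$ and $s_k=1$ are also allowed.

**Lemma 1** *For $k\ge2$, we have $\lambda_{X_k}\le1-\rho_k$ on $[0,1]$. Equality holds at a set of test points with $s_1=0$ and $s_k=1$.*

*Proof* Write $x_{j-1}=\sin^2\alpha$ and $x_j=\sin^2\beta$, where $\beta-\alpha=\pi/2k$. Expanding both sides shows that

$$s(1-s)\sin^2(\beta-\alpha)-(s-x_{j-1})(x_j-s)=\big(s\cos(\beta-\alpha)-\sin\alpha\sin\beta\big)^2.$$

This proves the inequality. For $1<j<k$, the right side vanishes at

$$s_j=\frac{\sin\alpha\sin\beta}{\sin\alpha\sin\beta+\cos\alpha\cos\beta}\in(0,1).$$

At this point $(s_j-x_{j-1})(x_j-s_j)>0$, so $s_j$ is interior to $I_j$. Finally, $x_1=1-x_{k-1}=1-\rho_k$, which gives equality at 0 and 1. □

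**Proposition 1** *For $k\ge2$ and every hourly schedule of every system in Sect. 3.1, we have $\rho_k\Delta\subseteq\Delta_{X_k}$.*

*Proof* Interpolating all components of a feasible deviation on a common grid preserves feasibility. Indeed, (2), (4) and (5) are convex conditions on $(x,d(x))$, and each new slope is an average of old slopes.

Fix a feasible $d$, a vector $c\in\mathbb R^{GT}$ and a grid $Y$. The least concave majorant $\psi$ of $c^\top L_Yd$ equals $c^\top L_{Y'}d$ for some grid $Y'\subseteq Y$. It is piecewise linear and vanishes at 0 and 1. It is therefore a nonnegative combination of the tents at its kinks. By Lemma 1,

$$c^\top\!\int L_{X_k}L_{Y'}d=\int L_{X_k}\psi\ \ge\ \rho_k\int\psi\ \ge\ \rho_k\,c^\top\!\int L_Yd.$$

The deviation $L_{X_k}L_{Y'}d$ is feasible. Letting the mesh of $Y$ tend to zero gives

$$\max_{\delta\in\Delta_{X_k}}c^\top\delta\ \ge\ \rho_k\,c^\top\!\int d.$$

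This holds for every $c$, so no hyperplane strictly separates $\rho_k\int d$ from the polytope $\Delta_{X_k}$. □

### 4.2 Rigidity of piecewise-linear trajectories

**Definition 4** For $s\in[0,1]$, a continuous function $y$ with $y(0)=y(1)=0$ is *$s$-admissible* if $\tau_s-y$ is nondecreasing on $[0,s]$ and nonincreasing on $[s,1]$.

Such a function satisfies $y\le\tau_s$. For $0<s<1$, a Lipschitz function is $s$-admissible whenever

$$y(0)=y(1)=0,\qquad -\frac1{1-s}\le y'\le\frac1s.\tag{10}$$

This is how the ramp limits will enter.

**Theorem 1** *Let $X$ be any grid with $k\ge2$ sub-periods, and let $s_1,\dots,s_k$ be test points. For each $j$, let $y_j$ be $s_j$-admissible, with*

$$\int y_j\ \ge\ \int L_X\tau_{s_j}.$$

*If $y_1,\dots,y_k$ are linearly dependent, then $y_j=L_X\tau_{s_j}$ for all $j$, and these functions span $V_X$.*

*Proof* Put $r_j=\tau_{s_j}-y_j$. This function is continuous, nonnegative and unimodal with a maximum at $s_j$. By hypothesis,

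$$\int r_j\le\lambda_X(s_j)/2.\tag{11}$$

*Step 1: an orthogonal step function.* The step functions on $X$ form a space of dimension $k$, while the $y_j$ span at most $k-1$ dimensions. Hence some nonzero step function $\sigma$ satisfies $\int\sigma y_j=0$ for all $j$.

Let $Z$ be the antiderivative of $\sigma$ with $\int Z=0$, and scale $\sigma$ so that $\max|Z|=1$. Put $S(x)=\int_x^1Z$, so that $S(0)=S(1)=0$. Integration by parts gives

$$\int\sigma r_j=\int\sigma\tau_{s_j}=
\begin{cases}
\dfrac{S(s_j)}{s_j(1-s_j)}&\text{if }0<s_j<1,\\[2mm]
Z(1)&\text{if }s_j=1,\\
-Z(0)&\text{if }s_j=0.
\end{cases}\tag{12}$$

*Step 2: a local maximum principle.* We claim the following for each sub-period $I_j=[a,b]$.

(A) If $Z(b)=1$, then $S(b)\le0$. If also $S(b)=0$, then $Z(a)=-1$ and $r_j$ vanishes outside $I_j$.

(B) If $Z(a)=1$, then $S(a)\ge0$. If also $S(a)=0$, then $Z(b)=-1$ and $r_j$ vanishes outside $I_j$.

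Reversing time replaces $Z(x)$ by $Z(1-x)$ and $S(x)$ by $-S(1-x)$. This exchanges the two claims, so it suffices to prove (A). Both claims will also apply to $-Z$. Write $s=s_j$ and $r=r_j$, and assume $Z(b)=1$.

First suppose $s>a$. Let $m\ge0$ be the slope of $Z$ on $I_j$, and define

$$M=\frac{1+Z(s)}{s-a}=m+\frac{1+Z(a)}{s-a}.$$

Then $M>0$ and $M\ge m$, and $M=m$ only if $Z(a)=-1$. Inside $I_j$, the increments of $Z$ have slope $m$. Outside $I_j$, the bound $|Z|\le1$ gives

$$Z(s)-Z(\alpha)\le 1+Z(s)=M(s-a)<M(s-\alpha)\quad\text{for }\alpha<a,$$

$$Z(\beta)-Z(s)\le 1-Z(s)=m(b-s)<M(\beta-s)\quad\text{for }\beta>b.$$

Consequently, every interval $[\alpha,\beta]\subseteq[0,1]$ of positive length that contains $s$ satisfies

$$\int_\alpha^\beta\sigma\le M(\beta-\alpha).\tag{13}$$

Equality requires both $[\alpha,\beta]\subseteq I_j$ and $Z(a)=-1$.

For $0<\theta<r(s)$, the level set $\{r>\theta\}$ is an interval of positive length containing $s$. Apply (13) to these intervals and integrate over $\theta$. With (11), this yields

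$$\int\sigma r\ \le\ M\int r\ \le\ \frac{M\lambda_X(s)}2.\tag{14}$$

If $s<b$, then by (9) and (12) the inequality between the outer terms reads

$$S(s)\le\frac{(1+Z(s))(b-s)}2=\int_s^bZ.$$

This is exactly $S(b)\le0$. If $s=b=1$, both outer terms of (14) equal 1, and $S(b)=0$.

In either case, $S(b)=0$ means that equality holds throughout (14). Then $\int r>0$, and (13) is an equality for almost every level set. Hence $Z(a)=-1$ and $r$ vanishes outside $I_j$.

It remains to treat $s=a=0$. Here

$$S(b)=-\int_0^bZ=-\frac{b\,(1+Z(0))}2\le0,$$

and equality forces $Z(0)=-1$. The time reversal of the case $s=b=1$, applied to $-Z$, then shows that $r$ vanishes outside $I_1$. This proves (A) and (B).

*Step 3: propagation.* Since $Z$ is piecewise linear on $X$, there is a node $x_i$ with $|Z(x_i)|=1$. At every such node, $S(x_i)=0$. This is already known for $i=0$ and $i=k$. For an interior node, change the sign of $Z$ if necessary, and apply (A) to $I_i$ and (B) to $I_{i+1}$.

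The equality cases now show that $|Z|=1$ at the neighboring nodes. By induction, $|Z|=1$ and $S=0$ at all nodes. Therefore each $r_j$ vanishes outside $I_j$. By continuity, it also vanishes at every interior node.

*Step 4: identification.* Put $y_j^*=L_X\tau_{s_j}$. By Step 3, the difference $y_j-y_j^*$ vanishes at all nodes and outside $I_j$.

We show that every nontrivial relation $\sum_jc_jy_j^*=0$ has all its coefficients nonzero. Let $h_j=\tau_{s_j}-y_j^*$, which is supported on $I_j$. The relation gives

$$\sum_jc_jh_j=\sum_jc_j\tau_{s_j}.$$

The right side is differentiable at each interior node $x_i$. The left side has left derivative $c_ih_i'(x_i-)$ and right derivative $c_{i+1}h_{i+1}'(x_i+)$ there. Since $h_i'(x_i-)<0<h_{i+1}'(x_i+)$, we have $c_i=0$ if and only if $c_{i+1}=0$. This proves the assertion. In particular, any $k-1$ of the $y_j^*$ are independent, so the $y_j^*$ span $V_X$.

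Finally, take a nontrivial relation $\sum_jc_jy_j=0$. Applying $L_X$ gives $\sum_jc_jy_j^*=0$, so all $c_j\ne0$ and $\sum_jc_j(y_j-y_j^*)=0$. At each point, at most one term of this sum is nonzero. Hence $y_j=y_j^*$ for all $j$. □

**Corollary 1** *Let $k\ge2$ and $\rho\ge\rho_k$. Let $V$ be a space of continuous functions on $[0,1]$ with $\dim V\le k-1$. Suppose that, for every $s\in(0,1)$, it contains an $s$-admissible function with integral $\rho/2$. Then $\rho=\rho_k$ and $V=V_{X_k}$.*

*Proof* Call these functions $y_s$. Since $y_s\le\tau_s$, we have $\int|y_s|\le\int\tau_s+\int(\tau_s-y_s)\le1$. As $V$ is finite dimensional, the $y_s$ converge uniformly to some $y_0\in V$ along a sequence $s\to0$.

On $(0,1]$ we have $\tau_s\to\tau_0$ pointwise. Thus $\tau_0-y_0$ is nonincreasing there, and by continuity on $[0,1]$. So $y_0$ is 0-admissible and has integral $\rho/2$. The same argument applies at $s=1$.

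Now use the test points of Lemma 1, for which $\int L_{X_k}\tau_{s_j}=\rho_k/2$. The $k$ functions $y_{s_j}\in V$ are linearly dependent. By Theorem 1, they equal $L_{X_k}\tau_{s_j}$ and span $V_{X_k}$. □

### 4.3 The minimum number of variables

Two lemmas reduce a whole formulation to spaces of single functions. Both assume (8) and use ramp limits to immobilize units.

Say that unit $g$ is *pinned* in hour $t$ if $p_{gt}-p_{g,t-1}$ equals $RU_g$ or $-RD_g$. Then (3) forces $d_{gt}=0$. By (8), for every level $z\in[0,P_g]$, at least one of $z+RU_g$ and $z-RD_g$ lies in $[0,P_g]$. The same is true of $z-RU_g$ and $z+RD_g$. Hence any feasible run of consecutive set points extends to the whole horizon, forward and backward, by pinned hours.

For $g<G$, let $E_{gt}y$ be the array with $d_{gt}=y$, $d_{Gt}=-y$ and all other entries zero.

**Lemma 2** *For every $g<G$, every hour $t$ and every $s\in(0,1)$, there are $p\in\mathcal P$ and $\kappa>0$ such that the feasible deviations for $p$ are exactly the arrays $\kappa E_{gt}y$ with $y$ Lipschitz and satisfying (10).*

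*Proof* Set

$$p_{g,t-1}=RD_g,\quad p_{gt}=sR_g,\qquad p_{G,t-1}=RD_G,\quad p_{Gt}=(1-s)R_G.$$

Pin these two units in all other hours, and pin all other units in every hour. By (4), a feasible deviation has the form $E_{gt}z$.

A unit $i$ that starts at $RD_i$ and obeys (3) stays in $[0,R_i]\subseteq[0,P_i]$ for one hour, so (2) is redundant. The ramp limits of the two units reduce to

$$-sR\le z'\le(1-s)R,\qquad R=\min\{R_g,R_G\}.$$

Take $\kappa=Rs(1-s)$. □

**Lemma 3** *Suppose that an affine formulation offers at least one point at every $p\in\mathcal P$. Write $d(p,\xi)=A(p)+B\xi$, with $A$ affine and $B$ linear, and let $W$ be the range of $B$. Then $d(p,\xi)\in W$ for all $p$ and $\xi$. Moreover, the spaces $V_{gt}=\{y:E_{gt}y\in W\}$ satisfy*

$$\sum_{t=1}^T\sum_{g=1}^{G-1}\dim V_{gt}\le N.\tag{15}$$

*If equality holds and every $V_{gt}$ equals $V_X$, then the formulation has the trajectories of the grid $X$.*

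*Proof* If all units are pinned in all hours of $p$, the only feasible deviation is 0. Thus $A(p)+B\xi=0$ for some $\xi$, and $A(p)\in W$.

These fully pinned schedules affinely span $\mathbb R^{G(T+1)}$. To see this, fix $g$ and $t\in\{0,\dots,T\}$. Set $p_{g,t-1}=RD_g$ and $p_{g,t+1}=RU_g$ whenever those indexes exist. Both choices $p_{gt}=0$ and $p_{gt}=R_g$ pin the adjacent hours. A common extension gives two fully pinned schedules that differ only in the coordinate $p_{gt}$.

Since $A$ is affine, it follows that $A(p)\in W$ for every $p$. This proves the first statement.

Among the subspaces $E_{gt}V_{gt}\subseteq W$ with $g<G$, only one has a nonzero entry in a given position $(g,t)$. Their sum is therefore direct, which gives (15). Under the last hypothesis of the lemma, this sum is $W_X$ and has dimension $N$. Hence $W=W_X$ and $B$ is injective. □

**Theorem 2** *Let a one-bus fleet satisfy (8). Let $0<\rho<1$, and let $k$ be the least positive integer with $\rho_k\ge\rho$.*

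(i) *The minimum number of extra variables in an affine formulation that recovers $\rho$ is $T(G-1)(k-1)$, which equals (1).*

(ii) *If $\rho=\rho_k$, every formulation attaining this minimum has the trajectories of the Chebyshev grid $X_k$.*

*Proof* Since $\rho_1=0$, we have $k\ge2$. By Proposition 1, the grid formulation on $X_k$ offers $\rho_k\Delta(p)\supseteq\rho\Delta(p)$. It has the stated number of variables.

Conversely, take any affine formulation that recovers $\rho$, and fix $g<G$, $t$ and $s\in(0,1)$. For the schedule of Lemma 2, the deviation $\kappa E_{gt}\tau_s$ is feasible. The formulation must offer $\rho$ times its integral. It thus produces a deviation $\kappa E_{gt}y$ in which $y$ satisfies (10) and $\int y=\rho/2$. By Lemma 3, $y\in V_{gt}$. So $V_{gt}$ contains an $s$-admissible function with integral $\rho/2$ for every $s\in(0,1)$.

It follows that $\dim V_{gt}\ge k-1$. For $k=2$, this holds because $\rho>0$. For $k\ge3$, a smaller dimension would contradict Corollary 1 applied with $k-1$, since $\rho>\rho_{k-1}$. Inequality (15) now proves (i).

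If $N$ is minimal, every $V_{gt}$ has dimension exactly $k-1$. If also $\rho=\rho_k$, Corollary 1 gives $V_{gt}=V_{X_k}$. Lemma 3 then proves (ii). □

The next result does not measure quality by a worst-case fraction. It applies to every grid, including the usual 15-minute and 5-minute ones.

**Theorem 3** *Let a one-bus fleet satisfy (8), and let $X$ be any grid with $k\ge2$ sub-periods. Suppose that an affine formulation with $N\le T(G-1)(k-1)$ offers all of $\Delta_X(p)$ at every $p\in\mathcal P$. Then it has the trajectories of $X$, and so offers exactly $\Delta_X(p)$.*

*Proof* Take the midpoints of the sub-periods as test points $s_j$, and fix $g<G$ and $t$. For the schedule of Lemma 2 with $s=s_j$, the grid formulation allows the deviation $\kappa E_{gt}L_X\tau_{s_j}$. By Lemmas 2 and 3, $V_{gt}$ contains an $s_j$-admissible function $y_j$ with $\int y_j=\int L_X\tau_{s_j}$.

By Theorem 1, the $y_j$ either are independent or span $V_X$. In both cases $\dim V_{gt}\ge k-1$. Inequality (15) forces equality for all $g$ and $t$, and hence $V_{gt}=V_X$. Apply Lemma 3. □

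Definition 1 fixes the basis before the set points are known. One might instead choose a common basis for the units afterwards, for example by moving the nodes of a grid. In the worst case over fleets, this gains nothing, even if the target energies are known too.

**Theorem 4** *Let $k\ge2$ and $\rho_k<\rho\le1$. There are a one-hour schedule of $2k$ identical units on one bus and a point $\delta\in\Delta$ with the following property. The components of every feasible deviation with integral $\rho\delta$ span a space of dimension at least $k$.*

*Proof* Start from the test points of Lemma 1 and move $s_1$ and $s_k$ slightly into $(0,1)$. By continuity, we can keep $1-\lambda_{X_k}(s_j)<\rho$ for all $j$.

Give every unit $P_g=1$ and $RU_g=RD_g=1/2$, and start it at $1/2$. Let unit $j$ end at $s_j$ and unit $k+j$ at $1-s_j$. Put $\kappa_j=s_j(1-s_j)$. The deviation with $d_j=\kappa_j\tau_{s_j}$ and $d_{k+j}=-d_j$ is feasible. Let $\delta$ be its integral.

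Now let $d$ be feasible with integral $\rho\delta$. By the ramp limits, $y_j=d_j/\kappa_j$ satisfies (10) with $s=s_j$. Also $\int y_j=\rho/2>\int L_{X_k}\tau_{s_j}$. By Theorem 1, the functions $y_1,\dots,y_k$ are independent. □

### 4.4 Tightness

Consider one unit without ramping or reserves. Let $D$ be the polytope in $(u,v,w,p)$ defined by the generation limits, commitment logic and minimum up and down times in [8, (4)–(11)]. By [8, Theorem 4], $D$ is the convex hull of its points with binary $(u,v,w)$. The lifting idea of [8, Lemma 1] shows that the grid variables preserve this property. Variables absent from $D$ are read as zero.

**Proposition 2** *For any grid, add to $D$ the variables $q_{tj}$ with the bounds (2) at the interior nodes. The resulting polytope is the convex hull of its points with binary $(u,v,w)$.*

*Proof* Each new constraint has the form $0\le q_{tj}\le\beta_{tj}(u,v,w)$, where $\beta_{tj}$ is linear and nonnegative on $D$. Given a feasible point, write $q_{tj}=\theta_{tj}\beta_{tj}(u,v,w)$ with $\theta_{tj}\in[0,1]$.

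Express $(u,v,w,p)$ as a convex combination of points $(u^i,v^i,w^i,p^i)\in D$ with binary $(u^i,v^i,w^i)$. Extend each of them by $q^i_{tj}=\theta_{tj}\beta_{tj}(u^i,v^i,w^i)$. The extended points are feasible, and the same combination gives the original point. □

## 5 Numerical comparison

This section compares four formulations with $T(G-1)(k-1)$ extra variables each, for fleets satisfying (8). All values come from closed formulas. No solver experiments are reported.

- *Chebyshev*: the grid formulation on $X_k$.
- *Uniform*: the grid formulation with $k$ equal sub-periods.
- *Bernstein*: polynomials of degree $k$ in each hour, with limits imposed on the Bernstein coefficients and their differences, as in [9].
- *Polynomial*: polynomials of degree $k$ in each hour, with limits imposed exactly, as in [1, 2].

One argument bounds the last three. In each of them, $\int y$ is a weighted sum of values or coefficients $\eta_i$ attached to nodes $z_i$. The weights are positive and integrate affine functions exactly. Let $\omega$ be the weight of the node $z_0=0$.

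For the schedules of Lemma 2, we have $\eta_0=0$ and $\eta_i\le(1-z_i)/(1-s)$. Recovering $\rho$ therefore requires $\rho/2\le(1/2-\omega)/(1-s)$. Letting $s\to0$ gives

$$\rho\le1-2\omega.$$

For *Uniform*, $\omega=1/(2k)$. For *Bernstein*, $\omega=1/(k+1)$. For *Polynomial*, use the Gauss–Lobatto rule with $n+1$ nodes, where $n=\lceil(k+1)/2\rceil$. It is exact up to degree $2n-1\ge k$ and has $\omega=1/(n(n+1))$.

**Table 1** Fraction recovered with equal numbers of variables

| $k$ | Chebyshev (attained) | Uniform (at most) | Bernstein (at most) | Polynomial (at most) |
|---|---|---|---|---|
| 3 | 0.750 | 2/3 | 1/2 | 2/3 |
| 4 | 0.854 | 3/4 | 3/5 | 5/6 |
| 6 | 0.933 | 5/6 | 5/7 | 9/10 |
| 12 | 0.983 | 11/12 | 11/13 | 27/28 |

Two extra set points, at minutes 15 and 45, recover three quarters of the excluded energy. Cubic trajectories use the same number of variables and guarantee at most two thirds. A guarantee of 99% needs exactly $15\,T(G-1)$ extra variables. For that guarantee, *Uniform* needs at least $99\,T(G-1)$ and *Bernstein* at least $198\,T(G-1)$.

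These are worst-case relative guarantees. They do not rank the formulations on an individual instance. They also leave aside the ability of polynomials to follow curved demand.

## 6 Conclusion

This paper determined the exact number of variables that an affine formulation needs to recover a given fraction of the energy excluded by hourly power-based UC. The result holds for one-bus fleets satisfying (8), with demand linear within each hour. At the fractions $\cos^2(\pi/2k)$, every minimal formulation is again power-based, with set points on the Chebyshev grid. That formulation keeps its guarantee for all fleets and networks of Sect. 3.1, and it preserves the single-unit convex hull without ramping.

The lower bound does not cover models that certify a trajectory through nonlinear conditions without representing it affinely, such as the single-unit conditions of [5]. The exact minimum for fleets that violate (8), for storage, and for curved demand is not determined here.
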